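# The Ring Star Polytope: Short Proofs of the Dimension and Facet Results

Claude

*Autonomous unpublished manuscript*

A ring star consists of a cycle through the root of a complete graph, together with an assignment of every other vertex to a vertex of the cycle. For graphs with at least five vertices, Labbé, Laporte, Rodríguez Martín, and Salazar González determined the dimension of the ring star polytope and showed that six families of inequalities define facets, subject to size conditions on the sets involved. Their proof lifts facets of the traveling salesman polytope and, for two families, uses an induction with base cases checked by computer. This article proves the same results, under the same hypotheses, without these tools. After a change of coordinates, rings with three or four vertices give the dimension and five of the families. A vertex insertion argument gives the sixth.

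**Keywords:** ring star; median cycle; polytope; facet

## 1. INTRODUCTION

Many telecommunications networks have two levels: concentrators are joined in a ring, and each remaining terminal is linked directly to one of them. Choosing the cheapest such network is the *Ring Star Problem* (RSP). Exact algorithms for it rely on strong inequalities for the convex hull of its solutions.

The basic results on this polytope are due to Labbé et al. [6], whose proof has three ingredients. The first is the work of Grötschel and Padberg [4] on the dimension and facets of the *Traveling Salesman Problem* (TSP) polytope. The second is a lifting lemma that makes the vertices optional one at a time, a technique also found in Fischetti et al. [3]. The third, used for two families involving directed triangles of assignments, is an induction on the number of vertices, started by computations with PORTA on five and seven vertices.

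Sundar and Rathinam [8] extended the lifting approach to several depots, starting from facets of the multiple depot TSP polytope. Kedad-Sidhoum and Nguyen [5] gave a chain formulation of the RSP, so viewing the ring as a path is not new. Bauer [2] studied the related circuit polytope, and Avella and Sassano [1] used incompatible assignments for the $p$-median polytope.

The purpose of this article is to give a short, self-contained proof of the dimension and facet results of [6]. We use the standard indirect method, which determines the equations satisfied by a face (see Nemhauser and Wolsey [7]), and the familiar device of comparing solutions that differ in one vertex. The simplification comes from the choice of coordinates. We delete the root and record the edges and the *interior vertices* of the remaining path. The smallest solutions then form a triangular system, from which coefficients can be read one at a time. No polyhedral theorem from the works above is assumed.

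Section 2 recalls the model and the inequalities. Section 3 states and proves the theorem, and Section 4 concludes.

## 2. MATHEMATICAL MODEL

Let $(V,E)$ be the complete graph on $V=\{1,\dots,n\}$, where $n\ge5$. Vertex $1$ is the *root*, and $N:=V\setminus\{1\}$. For $S\subseteq V$, let $E(S)$ and $\delta(S)$ be the sets of edges with two ends and with exactly one end in $S$, respectively. Write $x(F):=\sum_{e\in F}x_e$.

A *ring* is a simple cycle through the root with at least three vertices. A *ring star* is a ring together with an assignment of each unvisited vertex to a visited one. Visited vertices are assigned to themselves. We identify a ring star with its 0–1 vector $(x,y)$, where $x_e=1$ if $e$ is on the ring and $y_{ij}=1$ if $i$ is assigned to $j$. Let $P$ be the convex hull of the ring stars.

In [6], the polytope is defined as the convex hull of the solutions of

$$x(\delta(i))=2y_{ii}\qquad (i\in V),\tag{1}$$

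$$\sum_{j\in V}y_{ij}=1\qquad (i\in N),\tag{2}$$

$$x(\delta(S))\ge2\sum_{j\in S}y_{ij}\qquad (i\in S\subseteq N),\tag{3}$$

$$y_{11}=1,\qquad y_{1j}=0\quad (j\in N),\tag{4}$$

$$x\in\{0,1\}^E,\qquad y\ge0,\qquad y_{ii}\text{ integer}\quad(i\in N).\tag{5}$$

The two definitions agree. A ring star satisfies (3), since the right-hand side is at most 2 and is positive only if the ring meets $S$. Conversely, in a solution of (1)–(5), $x$ is a union of disjoint cycles, one of which contains the root. Constraint (3) excludes any other cycle. Applied to the set of unvisited vertices, it also shows that $y_{ij}=0$ when both $i$ and $j$ are unvisited. Hence the solution is a convex combination of ring stars with the same ring.

Four further families are considered in [6]. The first is clearly valid:

$$x_{1i}\le y_{ii}\qquad(i\in N).\tag{6}$$

Next, let $H\subset V$, and let $T\subset\delta(H)$ consist of an odd number $|T|\ge3$ of pairwise disjoint edges, called *teeth*. The *2-matching inequality* is

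$$x(E(H))+x(T)\le\sum_{i\in H}y_{ii}+\frac{|T|-1}{2}.\tag{7}$$

By (1), it is equivalent to $x(\delta(H)\setminus T)+|T|-x(T)\ge1$. The left-hand side of this form is the size of the symmetric difference between $T$ and the set of ring edges in $\delta(H)$. These two sets have sizes of different parity, so (7) is valid.

Finally, for distinct $i,j,k\in N$, we have

$$y_{ij}+y_{jk}+y_{ki}\le1,\tag{8}$$

$$x(\delta(S))\ge2(y_{ij}+y_{jk}+y_{ki})\qquad(\{i,j,k\}\subseteq S\subseteq N).\tag{9}$$

Any two of the three assignments would require some vertex to be both visited and unvisited, and any one of them forces the ring to meet $S$. Thus (8) and (9) are valid.

Since $x(\delta(N))=2$, the choice $S=N$ turns (3) into $y_{i1}\ge0$ and turns (9) into (8). These two inequalities will therefore need no separate proofs.

## 3. POLYHEDRAL ANALYSIS

The following theorem collects Propositions 3.1–3.6 of [6] and the accompanying statements on nonnegativity constraints.

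**Theorem** (Labbé et al. [6]). *Let $n\ge5$. Then $\dim(P)=|E|+n^2-3n+1$, and the following inequalities define facets of $P$:*

*(a) $x_e\ge0$ for $e\in E$, and $y_{ij}\ge0$ for $i\in N$ and $j\in V\setminus\{i\}$;*

*(b) inequalities (3) with $2\le|S|\le n-3$;*

*(c) inequalities (6);*

*(d) inequalities (7), which exist only when $n\ge6$;*

*(e) inequalities (8);*

*(f) inequalities (9) with $4\le|S|\le n-3$, which exist only when $n\ge7$.*

Deleting the root from a ring leaves a path in $N$ with at least one edge. For $v\in N$, put

$$z_v:=y_{vv}-x_{1v}.$$

This variable equals 1 if $v$ is an interior vertex of the path, and 0 otherwise.

We write $[uv]$ and $[uvw]$ for the ring stars with paths $u,v$ and $u,v,w$, in which all unvisited vertices are assigned to the root. Exceptions are listed after a semicolon. For example, in $[uv;\,p\to v]$ the vertex $p$ is assigned to $v$.

**Lemma 3.1.** *Every affine function on $P$ can be written uniquely as*

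$$f=\sum_{uv\in E(N)}a_{uv}x_{uv}+\sum_{v\in N}b_vz_v+\sum_{u,v\in N,\ u\ne v}c_{uv}y_{uv}.\tag{10}$$

**Proof.** A path has one more edge than it has interior vertices, so $1=x(E(N))-\sum_{v\in N}z_v$ on $P$. Moreover, for $v\in N$,

$$y_{vv}=\sum_{u\in N\setminus\{v\}}x_{uv}-z_v,\qquad x_{1v}=y_{vv}-z_v,\qquad y_{v1}=1-\sum_{u\in N}y_{vu}.$$

Together with (4), these identities express the constants and all variables in the form (10). Uniqueness follows from

$$f[pq]=a_{pq},\qquad f[pqr]=a_{pq}+b_q+a_{qr},\qquad f[qr;\,p\to q]=a_{qr}+c_{pq},\tag{11}$$

which determine $a$, $b$, and $c$ in turn. ∎

**Proposition 3.1.** $\dim(P)=|E|+n^2-3n+1$.

**Proof.** The affine functions on $P$ form a space of dimension $\dim(P)+1$. By Lemma 3.1, this dimension is

$$\binom{n-1}{2}+(n-1)+(n-1)(n-2)=|E|+n^2-3n+2.\qquad∎$$

All the facet proofs use the same test. Consider a valid inequality that is strict at some ring star, and call a ring star *tight* if it gives equality. Let $W$ be the space of affine functions on $P$ that vanish at all tight ring stars. The corresponding face has dimension $\dim(P)-\dim(W)$, and $W$ contains the nonzero slack of the inequality. The face is therefore a facet as soon as $\dim(W)\le1$. To prove this, we impose one homogeneous linear condition on $f\in W$, called the *normalization*, and deduce that $f=0$.

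**Proposition 3.2.** *The inequalities $x_e\ge0$ for $e\in E$, the inequalities $y_{uv}\ge0$ for distinct $u,v\in N$, and the inequalities (6) define facets of $P$.*

**Proof.** Each is clearly strict at some ring star. Since (6) reads $z_i\ge0$, all of them except $x_{1v}\ge0$ say that one variable of (10) is nonnegative. Normalize the coefficient of that variable to zero. Every other coefficient then vanishes by (11), provided that the ring star used for it is tight. This is automatic for $z_i\ge0$ and $y_{uv}\ge0$. For $x_e\ge0$, the paths can be chosen to avoid $e$, since each $q\in N$ lies on at least two edges of $E(N)\setminus\{e\}$.

For $x_{1v}\ge0$, a ring star is tight when $v$ is not an end of its path. Normalize $b_v=0$. The set $N\setminus\{v\}$ has at least three vertices, and paths within it give $a_{pq}=b_q=0$ for $p,q\ne v$. Next, $[pvq]$ gives $a_{pv}+a_{qv}=0$ for all distinct $p,q\in N\setminus\{v\}$. Applying this to the three pairs of a triple gives $a_{pv}=0$. Finally, $c_{pq}=0$ follows from $[qr;\,p\to q]$ with $r\notin\{p,q,v\}$ if $q\ne v$, and from $[rvr';\,p\to v]$ with $r,r'\notin\{p,v\}$ if $q=v$. ∎

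For (3) and (9), put $R:=N\setminus S$. The value $x(\delta(S))$ is twice the number of maximal subpaths contained in $S$. Hence a ring star is tight in each of two cases:

(i) its path avoids $S$;

(ii) the vertices of $S$ on its path are consecutive, and the right-hand side equals 2.

In Tables 1 and 2, $s$ ranges over $S$, the letters $r,r'$ range over $R$, and $u,v$ range over $N$. Different letters within one pair of brackets denote different vertices. The tables are read from top to bottom. Each equation $f=0$ yields the coefficient shown, because its other terms are already known to vanish.

We shall assume that $|R|\ne1$, so every $r\in R$ has a companion $r'$. Entries involving $R$ are omitted when $R=\emptyset$.

**Proposition 3.3.** *Inequality (3) defines a facet of $P$ if $2\le|S|\le n-3$ or $S=N$.*

**Proof.** Fix $l\in S\setminus\{i\}$. The inequality is strict at $[lv]$ for $v\ne i$. Normalize $b_l=0$. Every ring star in Table 1 is tight by (i) or (ii). The first seven rows give $a=0$ and $b=0$. The eighth covers the assignments of vertices other than $i$, and the last covers those of $i$. Thus $f=0$. ∎

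TABLE 1. Coefficients for inequality (3), given $b_l=0$.

| Tight ring star | Vanishing coefficient |
|---|---|
| $[iv]$ | $a_{iv}$ |
| $[liv]$ | $b_i$ |
| $[ilv]$ | $a_{lv}$ |
| $[isl]$ | $b_s$ |
| $[isv]$ | $a_{sv}$ |
| $[rr']$ | $a_{rr'}$ |
| $[irr']$ | $b_r$ |
| $[iv;\,u\to v]$ and $[iv;\,u\to i]$ | $c_{uv}$ and $c_{ui}$ |
| $[sv;\,i\to s]$ and $[rr';\,i\to r]$ | $c_{is}$ and $c_{ir}$ |

The case $R=\{r\}$ is also excluded in [6]. The slack of (3) is then $2(z_r+y_{i1}+y_{ir})$, so the inequality is a sum of other valid inequalities.

The next family is the only one for which we use rings with more than four vertices.

**Proposition 3.4.** *Inequality (7) defines a facet of $P$ whenever $T\subset\delta(H)$ consists of an odd number $|T|\ge3$ of pairwise disjoint edges.*

**Proof.** Call $H$ and $V\setminus H$ the *sides*, and call an edge *internal* if its ends are on the same side. Each side has at least three vertices. Tightness depends only on the ring: its edges in $\delta(H)$ must be $T$ with one edge removed or added. A triangle contains at most one tooth, so it is not tight.

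Omit a tooth $t$. Traverse the remaining teeth, whose number is even, in any order and in alternating directions, and link them cyclically by internal edges. Call the resulting cycle a *zigzag*. It has internal edges on both sides, so any missing vertex can be inserted into an edge on its own side. Such insertions do not change the edges in $\delta(H)$, and once the root is present the cycle is a tight ring. We can make a zigzag avoid any prescribed vertex by omitting the tooth containing it, if there is one.

*Assignments.* Let $f\in W$, and let $u,v\in N$ be distinct. Take a zigzag avoiding $u$, and insert $1$ and $v$ if they are missing. Comparing the assignments $u\to1$ and $u\to v$ gives $c_{uv}=0$. Since $z_v=\frac12x(\delta(v))-x_{1v}$, it follows that $f=\alpha x$ for some $\alpha\in\mathbb R^E$.

It now suffices to show that the vectors $\alpha$ with $\alpha x=0$ on all tight rings form a space of dimension at most one. Normalize $\alpha_{1h}=0$ for one fixed vertex $h\ne1$ on the side of the root.

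*Internal edges.* Let $o,u,w$ be distinct vertices of one side, with $o=1$ if that side contains the root. Take a zigzag avoiding $w$, ordered so that one internal edge on this side contains all those vertices of $\{o,u\}$ that it visits. Insert the missing ones there, obtaining a cycle through the edge $ou$. If the root is still missing, it lies on the other side, and we insert it there.

This ring is tight, and remains so when $w$ is inserted into $ou$. The same argument applies with $u$ and $w$ exchanged. Hence

$$\alpha_{ou}=\alpha_{ow}+\alpha_{uw},\qquad \alpha_{ow}=\alpha_{ou}+\alpha_{uw},$$

so $\alpha_{uw}=0$ and $\alpha_{ou}=\alpha_{ow}$. The first conclusion covers all internal edges not incident to the root. The second, with the normalization, gives $\alpha=0$ on the remaining internal edges.

*Edges of $\delta(H)$.* A tight ring obtained by omitting $t$ now gives $\alpha(T)-\alpha_t=0$. Summing over $t\in T$ gives $\alpha(T)=0$, and so $\alpha_t=0$ for every tooth.

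Finally, let $uv\in\delta(H)\setminus T$ with $u\in H$. Traverse all the teeth in alternating directions, starting in $H$ and linking them by internal edges. As $|T|$ is odd, this path ends outside $H$. Since $u$ and $v$ are not on the same tooth, we may put the tooth of $u$ first and the tooth of $v$ last, when these exist. If $u$ or $v$ is on no tooth, attach it to the corresponding end by an internal edge. Close the path with $uv$, and insert the root if it is missing. The ring meets $\delta(H)$ in $T\cup\{uv\}$, so it is tight and $\alpha_{uv}=0$. Thus $\alpha=0$. ∎

It remains to treat (8) and (9), which have a common proof.

**Proposition 3.5.** *Inequality (9) defines a facet of $P$ if $4\le|S|\le n-3$ or $S=N$.*

**Proof.** The inequality is strict at $[ijk]$. In both cases $|S|\ge4$, so we may fix $l\in S\setminus\{i,j,k\}$ and normalize $b_l=0$. Every ring star in Table 2 is tight by (i) or (ii). The inequality and the normalization are invariant under cyclic shifts of $(i,j,k)$, and we apply each row to all three shifts before passing to the next.

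TABLE 2. Coefficients for inequality (9), given $b_l=0$.

| Tight ring star | Vanishing coefficient |
|---|---|
| $[jlk;\,i\to j]$ and $[jl;\,i\to j]$ | $a_{lk}$, by subtraction |
| $[jl;\,i\to j]$ | $c_{ij}$ |
| $[jv;\,i\to j]$ | $a_{jv}$, including $v=k$ |
| $[kjl;\,i\to j]$ | $b_j$ |
| $[jsk;\,i\to j]$ | $b_s$ |
| $[jsv;\,i\to j]$ | $a_{sv}$ |
| $[rr']$ | $a_{rr'}$ |
| $[jrr';\,i\to j]$ | $b_r$ |
| $[jv;\,i\to j,\,u\to v]$ and $[jv;\,i\to j,\,u\to j]$ | $c_{uv}$ and $c_{uj}$ |

The first eight rows give $a=0$, $b=0$, and $c_{ij}=c_{jk}=c_{ki}=0$. Since $|N|\ge4$, the last row gives $c_{pq}=0$ whenever $p\notin\{i,j\}$ and $q\ne i$. Every remaining pair $(p,q)$ has this form after a shift. Indeed, if $p\in\{i,j,k\}$, shift so that $p=k$. Then $q\ne i$, because $(k,i)$ has already been treated. If $p\notin\{i,j,k\}$, take any shift with $q\ne i$. Thus $f=0$. ∎

**Proof of the Theorem.** Proposition 3.1 gives the dimension. Proposition 3.2 gives (c) and all of (a) except $y_{i1}\ge0$. Proposition 3.3 gives that inequality, by taking $S=N$, and also (b). Proposition 3.4 gives (d). Proposition 3.5 gives (e), by taking $S=N$, and also (f). ∎

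## 4. CONCLUSIONS

The dimension and facet results of [6] follow, over their full range, from elementary linear algebra and explicit ring stars. Lemma 3.1 reduces the dimension to a count of coefficients. Together with the short arguments above, it removes the need for the TSP facet theorems and the lifting lemma. Table 2 replaces both inductions on the number of vertices and their computer-checked base cases, so the whole theorem can be verified by hand.

## REFERENCES

[1] P. Avella and A. Sassano, On the $p$-median polytope, Math Program A 89 (2001), 395–411.

[2] P. Bauer, The circuit polytope: Facets, Math Oper Res 22 (1997), 110–145.

[3] M. Fischetti, J.J. Salazar González, and P. Toth, The symmetric generalized traveling salesman polytope, Networks 26 (1995), 113–123.

[4] M. Grötschel and M.W. Padberg, On the symmetric travelling salesman problem I: Inequalities; II: Lifting theorems and facets, Math Program 16 (1979), 265–280 and 281–302.

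[5] S. Kedad-Sidhoum and V.H. Nguyen, An exact algorithm for solving the ring star problem, Optimization 59 (2010), 125–140.

[6] M. Labbé, G. Laporte, I. Rodríguez Martín, and J.J. Salazar González, The Ring Star Problem: Polyhedral analysis and exact algorithm, Networks 43 (2004), 177–189.

[7] G.L. Nemhauser and L.A. Wolsey, Integer and combinatorial optimization, Wiley, New York, 1988.

[8] K. Sundar and S. Rathinam, Multiple depot ring star problem: A polyhedral study and an exact algorithm, arXiv:1407.5080, 2014.
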